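# Subgradient Charts and a Lipschitzian Inverse Mapping Theorem without Prox-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifunction on $\mathbb R^n$ whose graph is an $n$-dimensional manifold is known to have a Lipschitzian localization exactly when its strict derivative satisfies a kernel condition. We prove this characterization for a strictly larger class of multifunctions, whose graphs need only contain a suitable copy of a piece of a subgradient graph. One consequence is an inverse mapping theorem, valid at limiting subgradients, for the sum of a Lipschitzian mapping and the generalized gradient of an arbitrary locally Lipschitzian function. The proof rests on an invariance of domain theorem for subgradient graphs of locally finite Hausdorff measure, and an example shows that the assumption on the measure cannot be omitted. We apply the results to stationary points under Robinson's constraint qualification and to Karush-Kuhn-Tucker pairs.

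*Key words.* Lipschitzian localization, strict derivative, generalized gradient, weak slope, invariance of domain, solution mapping.

## 1. Introduction.

A multifunction $S:\mathbb R^n\rightrightarrows\mathbb R^m$ has a *Lipschitzian localization near* $(\bar a,\bar b)\in\operatorname{gph}S$ if, close to this point, its graph coincides with that of a single-valued Lipschitzian mapping defined on a neighborhood of $\bar a$. When $S$ assigns solutions to parameters, this says that solutions exist, are locally unique, and vary at a bounded rate.

The last two properties are governed by the *strict derivative* $D_*S(\bar a|\bar b)$. Its graph consists of all limits of quotients
$$\frac{(\tilde a^\nu,\tilde b^\nu)-(a^\nu,b^\nu)}{\tau^\nu},$$
where $\tau^\nu\downarrow0$ and both pairs converge to $(\bar a,\bar b)$ in $\operatorname{gph}S$. The *kernel condition* $D_*S(\bar a|\bar b)(0)=\{0\}$ means that some localization of $S$ is single-valued and Lipschitzian on its domain. That domain need not be a neighborhood of $\bar a$, so the general criteria add inner semicontinuity or a coderivative condition (Rockafellar and Wets 1998, Theorem 9.54; Gfrerer and Outrata 2022, Theorem 2.7). No addition is needed in the following case.

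**Theorem 1.1** (Levy 2001, Theorem 1.2, as extended by Benko and Rockafellar 2024, Theorem 2.3). *If a neighborhood of $(\bar a,\bar b)$ in $\operatorname{gph}S$ is homeomorphic to an open subset of $\mathbb R^n$, then $S$ has a Lipschitzian localization near $(\bar a,\bar b)$ if and only if $D_*S(\bar a|\bar b)(0)=\{0\}$.*

Levy proved this for $m=n$ and for "kernel inverting Lipschitzian manifolds," which are certain linear images of Lipschitzian graphs, by using the inverse mapping theorem of Kummer (1991). Benko and Rockafellar obtained the general form from Brouwer's invariance of domain. For subgradient mappings, the manifold hypothesis is verified through convexity or prox-regularity, which is also the setting of recent work such as Gfrerer and Outrata (2026). The subgradient graph of a general Lipschitzian function is not a manifold. For a function of two variables, it can even be locally homeomorphic to a subset of the product of a Cantor set and an interval (Example 3.4).

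We show that the kernel condition nevertheless gives existence for such graphs. Consider a function $f:\mathbb R^k\times\mathbb R^d\to\mathbb R\cup\{\infty\}$ of a variable $x$ and a parameter $p$, where $d=0$ is allowed. A *retraction* for a closed set $C\subseteq\mathbb R^k\times\mathbb R^d$ at $(\bar x,\bar p)\in C$ is a continuous mapping $R:O\to\mathbb R^k$, on an open neighborhood $O$ of that point, such that
$$(R(x,p),p)\in C\ \text{ on }O,\qquad R(x,p)=x\ \text{ on }C\cap O .$$
We call $f$ *admissible at* $(\bar x,\bar p)$ if $C=\operatorname{dom}f$ is closed, $C$ has a retraction at $(\bar x,\bar p)$, and $f$ is continuous relative to $C$. Every finite continuous function is admissible. When $d=0$, so is its restriction to a closed convex or closed semialgebraic set.

We write $\partial_xf(x,p)$ for the set of limiting proximal subgradients of $f(\cdot,p)$ at $x$. We also need a larger set. A *descent* at $(x,p,v)\in C\times\mathbb R^k$ consists of constants $\varepsilon,c>0$ and a continuous mapping $\eta(x',p',t)$, defined for $t\in[0,\varepsilon]$ and for $(x',p')\in C$ within distance $\varepsilon$ of $(x,p)$, whose values $x''=\eta(x',p',t)$ satisfy
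$$|x''-x'|\le t,\qquad f(x'',p')\le f(x',p')+\langle v,x''-x'\rangle-ct. \tag{1}$$
Let $\Lambda_f$ be the set of points of $C\times\mathbb R^k$ at which there is no descent, and put
$$\partial^w_xf(x,p):=\{v:(x,p,v)\in\Lambda_f\}.$$
We drop the subscript $x$ when $d=0$. In that case $v\in\partial^wf(x)$ says that $f-\langle v,\cdot\rangle$ has zero *weak slope* at $x$, in the sense of Degiovanni and Marzocchi (1994); see Campa and Degiovanni (2000) for a related subdifferential. For locally Lipschitzian $f$, the set $\partial^wf$ lies between $\partial f$ and Clarke's generalized gradient $\bar\partial f$.

A *subgradient chart* for $S:\mathbb R^n\rightrightarrows\mathbb R^m$ at $(\bar a,\bar b)$ is a continuous one-to-one mapping $\Psi:N\to\operatorname{gph}S$ with $\Psi(\bar x,\bar p,\bar v)=(\bar a,\bar b)$. Here $f$ is admissible at $(\bar x,\bar p)$ with $k+d=n$, the vector $\bar v$ belongs to $\partial_xf(\bar x,\bar p)$, and $N$ is a neighborhood of $(\bar x,\bar p,\bar v)$ in $\Lambda_f$. We also require at least one of the following:

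(i) $\Psi^{-1}$ is Lipschitzian on $\Psi(N)$.

(ii) The $n$-dimensional Hausdorff measure $\mathcal H^n(N)$ is finite.

The image $\Psi(N)$ need not be a neighborhood in $\operatorname{gph}S$, and $\operatorname{gph}S$ need not be locally closed. Our main result is as follows.

**Theorem 1.2.** *If $S:\mathbb R^n\rightrightarrows\mathbb R^m$ has a subgradient chart at $(\bar a,\bar b)\in\operatorname{gph}S$, then the following are equivalent:*

(a) *$S$ has a Lipschitzian localization near $(\bar a,\bar b)$.*

(b) $D_*S(\bar a|\bar b)(0)=\{0\}$.

For $f=0$ on $\mathbb R^n$ we have $\Lambda_f=\mathbb R^n\times\{0\}$, so Theorem 1.1 is the case of this one function. In Theorem 1.2, the manifold property of $\operatorname{gph}S$ is a consequence of (b) and no longer a hypothesis. The result is not purely topological, since it fails if both (i) and (ii) are omitted (Example 3.4).

To state an inverse mapping theorem in standard terms, we call $R$ an *L-retraction* if, for some constant $L$,
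$$|R(x,p)-x|\le L\,d_C(x,p)\quad\text{on }O, \tag{2}$$
where $d_C$ is the distance to $C$. This is a local, parameterized version of a notion of Ben-El-Mechaiekh and Kryszewski (1997). For $d=0$, such retractions exist for closed convex sets, prox-regular sets, and $\mathcal C^1$ constraint systems under Robinson's constraint qualification (Lemma 4.1). They also exist for the images of these sets under bi-Lipschitzian homeomorphisms of the space. We write $\delta_C$ for the indicator function of $C$ and $\bar N_C$ for Clarke's normal cone.

**Theorem 1.3.** *Let $G:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$ be locally Lipschitzian, and let $C\subseteq\mathbb R^n$ be a closed set with an L-retraction at $\bar x\in C$. For $T=G+\bar\partial h+\bar N_C$ and any $\bar y\in G(\bar x)+\partial(h+\delta_C)(\bar x)$, the following are equivalent:*

(a) *$T^{-1}$ has a Lipschitzian localization near $(\bar y,\bar x)$.*

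(b) *$0\in D_*T(\bar x|\bar y)(w)$ only for $w=0$.*

If $h$ and $C$ are Clarke regular at $\bar x$, every $\bar y\in T(\bar x)$ is allowed. Kummer's theorem is the case $h=0$, $C=\mathbb R^n$, while Levy (2001, Corollary 3.2) treats subdifferentials of prox-regular functions. There are also classical invariance of domain theorems for convex-valued multifunctions (see Górniewicz 2006). They make assumptions on entire image sets, whereas (b) concerns only the part of the graph near one point.

We prove Theorem 1.2 in §2. In §3 we derive Theorem 1.3, extend it to further values of $\bar y$, and give examples showing the need for its hypotheses. Sections 4 and 5 treat parameterized optimization problems.

## 2. Subgradient charts.

We first record the known meaning of the kernel condition (see the proof of Rockafellar and Wets 1998, Theorem 9.54).

**Lemma 2.1.** *The condition $D_*S(\bar a|\bar b)(0)=\{0\}$ holds if and only if there are a neighborhood $U$ of $(\bar a,\bar b)$ and a constant $\kappa$ such that*
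$$|b-b'|\le\kappa|a-a'|\quad\text{for all }(a,b),(a',b')\in U\cap\operatorname{gph}S. \tag{3}$$

**Proof.** Clearly (3) implies the kernel condition. If (3) fails for every $U$ and $\kappa$, there are two sequences of graph points converging to $(\bar a,\bar b)$ with $\tau^\nu:=|\tilde b^\nu-b^\nu|>\nu|\tilde a^\nu-a^\nu|$. A subsequence of the difference quotients then gives a unit vector in $D_*S(\bar a|\bar b)(0)$. ∎

For the rest of this section, $f$ is admissible at $(\bar x,\bar p)$, with domain $C$ and retraction $R:O\to\mathbb R^k$. We write $n=k+d$, $\Lambda=\Lambda_f$ and $\zeta=(x,p,v)$.

The plan is to describe $\Lambda$ by $k$ continuous equations and to show that these equations have a nonzero degree. The first step adapts the gluing of local deformations in Corvellec, Degiovanni and Marzocchi (1993).

**Lemma 2.2.** *The set $\Lambda$ is closed and contains $\operatorname{gph}\partial_xf$. There are continuous mappings $H:C\times\mathbb R^k\times[0,1]\to\mathbb R^k$ and $\sigma:C\times\mathbb R^k\to[0,1]$ such that $\sigma^{-1}(0)=\Lambda$, $H(\zeta,t)=x$ for $\zeta\in\Lambda$, and*
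$$|H(\zeta,t)-x|\le t,\qquad f(H(\zeta,t),p)\le f(x,p)+\langle v,H(\zeta,t)-x\rangle-\sigma(\zeta)t. \tag{4}$$

**Proof.** Let $(\varepsilon,c,\eta)$ be a descent at $\zeta$. We may assume $c\le1$. Inequality (1) remains true with $v'$ and $c/2$ in place of $v$ and $c$ whenever $|v'-v|<c/2$. Hence
$$\{(x',p',v')\in C\times\mathbb R^k:\ |(x',p')-(x,p)|<\varepsilon/2,\ |v'-v|<c/2\} \tag{5}$$
lies in $Y:=(C\times\mathbb R^k)\setminus\Lambda$, and $\Lambda$ is closed.

If $v$ were a proximal subgradient of $f(\cdot,p)$ at $x$, then (1) at $(x',p')=(x,p)$ would give $ct\le rt^2/2$ for some $r$ and all small $t>0$, which is impossible. So $\Lambda$ contains all points given by proximal subgradients and, being closed, contains $\operatorname{gph}\partial_xf$.

Take a locally finite continuous partition of unity $(\theta_j)_{j\ge1}$ on $Y$ such that each $\operatorname{supp}\theta_j$ lies in a set (5), associated with a descent $(\varepsilon_j,c_j,\eta_j)$. By local finiteness there is a continuous $\tau:Y\to(0,1]$ with $\tau\le d_\Lambda$ and with $\tau\le\varepsilon_j/2$ on $\operatorname{supp}\theta_j$. For $\zeta\in Y$ and $t\in[0,1]$, put $x_0=x$ and
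$$x_j=\begin{cases}\eta_j\big(x_{j-1},p,\,t\tau(\zeta)\theta_j(\zeta)\big)&\text{if }\zeta\in\operatorname{supp}\theta_j,\\ x_{j-1}&\text{otherwise.}\end{cases}$$
By induction, $(x_j,p)\in C$ and $|x_j-x|\le t\tau(\zeta)\sum_{i\le j}\theta_i(\zeta)$, so every step is defined. Since $\eta_j(x',p',0)=x'$, each $x_j$ is continuous in $(\zeta,t)$.

Locally only finitely many steps are nontrivial, so $H(\zeta,t):=\lim_jx_j$ is continuous on $Y\times[0,1]$. Adding the inequalities for the individual steps gives (4) with $\sigma:=\frac12\tau\sum_jc_j\theta_j>0$. Both $\sigma(\zeta)$ and $|H(\zeta,t)-x|$ are at most $d_\Lambda(\zeta)$. Therefore the definitions $\sigma=0$ and $H(\zeta,t)=x$ on $\Lambda$ give continuous extensions. ∎

Now define $\Theta:O\times\mathbb R^k\to\mathbb R^k$ by
$$\Theta(x,p,v):=x-H\big(R(x,p),p,v,1\big).$$
If $\Theta(\zeta)=0$, then $(x,p)\in C$ by (4), so $R(x,p)=x$. Thus $H(\zeta,1)=x$, and (4) gives $\sigma(\zeta)=0$. The converse is clear, so
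$$\Theta^{-1}(0)=\Lambda\cap(O\times\mathbb R^k). \tag{6}$$

We call a point of the set (6) *essential* if each of its neighborhoods in $O\times\mathbb R^k$ contains the closure of a bounded open set $\Omega_0$ with the following property: for some continuous $\pi_0:\operatorname{cl}\Omega_0\to\mathbb R^n$, the Brouwer degree $\deg((\Theta,\pi_0),\Omega_0,0)$ is defined and nonzero. Both the domain and the range here have dimension $k+n$. The essential points form a relatively closed subset of $O\times\mathbb R^k$.

We will use Leray's product formula (Deimling 1985, Theorem 5.1). For continuous mappings $\Xi:\operatorname{cl}\Omega_0\to\mathbb R^{k+n}$ and $\Gamma:\mathbb R^{k+n}\to\mathbb R^{k+n}$ with $0\notin\Gamma(\Xi(\operatorname{bd}\Omega_0))$, it states that
$$\deg(\Gamma\circ\Xi,\Omega_0,0)=\sum_Q\deg(\Xi,\Omega_0,Q)\,\deg(\Gamma,Q,0). \tag{7}$$
The sum runs over the bounded components $Q$ of the complement of $\Xi(\operatorname{bd}\Omega_0)$, and $\deg(\Xi,\Omega_0,Q)$ is the common value of the degree at the points of $Q$.

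**Lemma 2.3.** *Let $\bar\zeta$ be essential, let $N$ be a neighborhood of $\bar\zeta$ in $\Lambda$, and let $\pi:N\to\mathbb R^n$ be continuous and one-to-one. Then $\pi(N)$ is a neighborhood of $\pi(\bar\zeta)$, and all points of $\Lambda$ near $\bar\zeta$ are essential.*

**Proof.** Choose an open ball $\Omega$ about $\bar\zeta$ with $\operatorname{cl}\Omega\subseteq O\times\mathbb R^k$ and $Z:=\Lambda\cap\operatorname{cl}\Omega\subseteq N$. Extend $\pi|_Z$ continuously to $\operatorname{cl}\Omega$, keeping the name $\pi$, and put $\Xi=(\Theta,\pi)$. By (6), for each $u$ the equation $\Xi(\zeta)=(0,u)$ has at most one solution in $\operatorname{cl}\Omega$, and any solution lies in $Z$.

Let $W$ be an open ball about $\pi(\bar\zeta)$ that misses the compact set $\pi(Z\cap\operatorname{bd}\Omega)$. Then
$$\mu:=\deg(\Xi,\Omega,(0,u))$$
is defined and independent of $u\in W$. We claim that $\mu\ne0$.

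Take $\Omega_0$ and $\pi_0$ as in the definition of an essential point, with $\operatorname{cl}\Omega_0\subseteq\Omega\cap\pi^{-1}(W)$. The mapping $\pi$ is a homeomorphism of the compact set $Z_0=\Lambda\cap\operatorname{cl}\Omega_0$ onto its image. By Tietze's theorem there is a continuous $g:\mathbb R^n\to\mathbb R^n$ with $g\circ\pi=\pi_0$ on $Z_0$. The mappings
$$\big(\Theta,\ (1-s)\pi_0+s\,g\circ\pi\big),\qquad 0\le s\le1,$$
all have the same zeros in $\operatorname{cl}\Omega_0$. Hence the left side of (7) is nonzero for $\Gamma(w,u):=(w,g(u))$, and some component $Q$ makes both factors on the right nonzero.

Because of the second factor, $Q$ contains a zero of $\Gamma$, which has the form $(0,u)$. Because of the first, $\deg(\Xi,\Omega_0,(0,u))\ne0$. Thus $\Xi(\zeta)=(0,u)$ for some $\zeta\in\Omega_0$, and in particular $u\in W$. There is no other solution in $\operatorname{cl}\Omega$, so excision gives $\mu\ne0$.

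It follows that $W\subseteq\pi(Z)$. Moreover, for any $\zeta\in\Lambda\cap\Omega\cap\pi^{-1}(W)$, excision shows that $(\Theta,\pi-\pi(\zeta))$ has degree $\mu$ on every small ball about $\zeta$. So $\zeta$ is essential. ∎

We find essential points by minimization. For $r\ge1$ and $q\in\mathbb R^k$, put
$$\Pi(x,p,v):=(p,v+rx),\qquad \varphi_{p,q}(x):=f(x,p)+\tfrac r2|x|^2-\langle q,x\rangle .$$
For $(x,p)\in C$ we have
$$\varphi_{p,q}(x')-\varphi_{p,q}(x)=f(x',p)-f(x,p)-\langle q-rx,x'-x\rangle+\tfrac r2|x'-x|^2. \tag{8}$$
If such an $x$ is a local minimizer of $\varphi_{p,q}$, then $q-rx$ is a proximal subgradient by (8), so $(x,p,q-rx)\in\Lambda\cap\Pi^{-1}(p,q)$.

The next lemma is a nonsmooth form of the fact that a gradient has index one at a minimizer that is an isolated critical point (Rabinowitz 1975, Amann 1982). Iterated descent takes the place of the gradient flow.

**Lemma 2.4.** *Let $(x_0,p)\in C\cap O$, and let $x_0$ be a local minimizer of $\varphi_{p,q}$. If $\zeta_0=(x_0,p,q-rx_0)$ is isolated in $\Lambda\cap\Pi^{-1}(p,q)$, then $\zeta_0$ is essential.*

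**Proof.** Write $\varphi=\varphi_{p,q}$, $\zeta(x)=(x,p,q-rx)$, $\rho=R(\cdot,p)$, and $C_p=\{x:(x,p)\in C\}$. For $x\in C_p$ and $s\in[0,1]$, define
$$\lambda(x):=\sigma(\zeta(x))/r\in[0,1],\qquad \Phi_s(x):=H\big(\zeta(x),s\lambda(x)\big).$$
Then $\Phi_0$ is the identity on $C_p$. From (4) and (8),
$$|\Phi_s(x)-x|\le\lambda(x),\qquad \varphi(\Phi_s(x))\le\varphi(x)-\tfrac{sr}2\lambda(x)^2. \tag{9}$$

Choose a closed ball $B$ of radius $\varepsilon$ about $x_0$ such that $B\times\{p\}\subseteq O$, the point $x_0$ minimizes $\varphi$ on $B$, and $x_0$ is the only zero of $\lambda$ in $B\cap C_p$. Any other minimizer in the interior of $B$ would be a zero of $\lambda$. After halving $\varepsilon$, we may therefore assume that $x_0$ is the only minimizer in $B$. The compact sets
$$X_\alpha:=\{x\in B:\varphi(x)\le\varphi(x_0)+\alpha\},\qquad\alpha>0,$$
are then neighborhoods of $x_0$ in $C_p$ that shrink to $x_0$ as $\alpha\downarrow0$.

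Fix $\beta>0$ with $|x-x_0|+\lambda(x)\le\varepsilon$ on $X_\beta$. By (9), each $\Phi_s$ maps $X_\beta$ into itself. Choose an open ball $E\subseteq B$ about $x_0$ with $\rho(\operatorname{cl}E)\subseteq X_\beta$, and then $\alpha\in(0,\beta)$ with $X_\alpha\subseteq E$. On $X_\beta\setminus X_\alpha$ the function $\lambda$ is bounded away from zero. Hence, by (9), some iterate $\Phi_1^J$ with $J\ge1$ maps $X_\beta$ into $X_\alpha$. Thus $\Phi_1^J\circ\rho$ maps $\operatorname{cl}E$ into $E$, and
$$\deg(I-\Phi_1^J\circ\rho,E,0)=1.$$

Consider the following homotopies on $\operatorname{cl}E$, with parameter $s\in[0,1]$:
$$x\mapsto\Phi_s\big(\Phi_1^j(\rho(x))\big)\qquad(1\le j<J),$$
$$x\mapsto H\Big(\rho(x),\,p,\,q-r\big[(1-s)x+s\rho(x)\big],\,1-s+s\lambda(\rho(x))\Big).$$
Together they join $\Phi_1^J\circ\rho$ to the mapping $x\mapsto x-\Theta(\zeta(x))$. All their values lie in $C_p$, so any fixed point $x$ satisfies $\rho(x)=x$.

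For a fixed point of a homotopy of the first kind, (9) gives $\varphi(x)\le\varphi(\Phi_1(x))\le\varphi(x)-\frac r2\lambda(x)^2$. For a fixed point of the last homotopy, $H(\zeta(x),t)=x$ with $t\ge\lambda(x)$, and (4) gives $r\lambda(x)t\le0$. In both cases $\lambda(x)=0$, so $x=x_0$. By homotopy invariance, $x\mapsto\Theta(\zeta(x))$ has index one at its isolated zero $x_0$.

Finally, in the coordinates $(x,p',q')$ with $q'=v+rx$, the mapping $(\Theta,\Pi-(p,q))$ becomes
$$\big(\Theta(x,p',q'-rx),\ p'-p,\ q'-q\big).$$
This change of coordinates has determinant one. Moving $(p',q')$ linearly to $(p,q)$ in the first component does not change the zeros, and it produces the product of $\Theta(\zeta(\cdot))$ with a translation. So $(\Theta,\Pi-(p,q))$ has degree one on all small neighborhoods of $\zeta_0$. ∎

**Lemma 2.5.** *If $\bar v\in\partial_xf(\bar x,\bar p)$ and some neighborhood of $\bar\zeta=(\bar x,\bar p,\bar v)$ in $\Lambda$ has finite $\mathcal H^n$ measure, then $\bar\zeta$ is essential.*

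**Proof.** Let $\Omega\subseteq O\times\mathbb R^k$ be any open neighborhood of $\bar\zeta$ with $\mathcal H^n(\Lambda\cap\Omega)<\infty$. Since the essential points form a relatively closed set, it suffices to find one in $\Omega$.

There is a point $(x_1,\bar p,v_1)\in\Omega$ such that $v_1$ is a proximal subgradient of $f(\cdot,\bar p)$ at $x_1$. Fix $r\ge1$ sufficiently large and put $q_1=v_1+rx_1$. By (8), $x_1$ is the only minimizer of $\varphi_{\bar p,q_1}$ on some closed ball $B$ about $x_1$.

For $(p,q)$ near $(\bar p,q_1)$ we have $R(x_1,p)\in B$. So $\varphi_{p,q}$ has a minimizer $x(p,q)$ on $B$, and
$$\varphi_{p,q}(x(p,q))\le\varphi_{p,q}(R(x_1,p))\longrightarrow\varphi_{\bar p,q_1}(x_1)\quad\text{as }(p,q)\to(\bar p,q_1).$$
Since $f$ is continuous on the closed set $C$, every cluster point of $x(p,q)$ minimizes $\varphi_{\bar p,q_1}$ on $B$. Hence $x(p,q)\to x_1$. For all $(p,q)$ in some neighborhood of $(\bar p,q_1)$, the point $x(p,q)$ is therefore a local minimizer of $\varphi_{p,q}$, and
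$$\big(x(p,q),\,p,\,q-rx(p,q)\big)\in\Omega. \tag{10}$$

The multiplicity inequality for Lipschitzian mappings (Federer 1969, 2.10.11) gives
$$\int_{\mathbb R^n}\#\big(\Lambda\cap\Omega\cap\Pi^{-1}(p,q)\big)\,d(p,q)\le(\operatorname{Lip}\Pi)^n\,\mathcal H^n(\Lambda\cap\Omega)<\infty.$$
So the set $\Lambda\cap\Omega\cap\Pi^{-1}(p,q)$ is finite for almost every $(p,q)$. For such a pair near $(\bar p,q_1)$, the point (10) is essential by Lemma 2.4. ∎

Lemmas 2.3 and 2.5 together give the following result, which is Brouwer's theorem when $f=0$.

**Theorem 2.1.** *Let $f$ be admissible at $(\bar x,\bar p)$, let $\bar v\in\partial_xf(\bar x,\bar p)$, and let $N$ be a neighborhood of $\bar\zeta=(\bar x,\bar p,\bar v)$ in $\Lambda_f$ with $\mathcal H^n(N)<\infty$, where $n=k+d$. Then every continuous one-to-one mapping $\pi:N\to\mathbb R^n$ maps $N$ onto a neighborhood of $\pi(\bar\zeta)$.*

The view of a subgradient graph as a cycle, which lies behind this theorem, is familiar from Fu (1989). Quadratic perturbations and minimizers were used to study the local size of semialgebraic subgradient graphs by Drusvyatskiy, Ioffe and Lewis (2012).

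**Proof of Theorem 1.2.** Lemma 2.1 shows that (a) implies (b). Assume (b), and take $U$ and $\kappa$ as in (3). Shrink the domain $N$ of the chart to a compact neighborhood with $\Psi(N)\subseteq U$. Let $\pi:N\to\mathbb R^n$ be the first component of $\Psi$. By (3),
$$|\Psi(\zeta)-\Psi(\zeta')|\le(1+\kappa)\,|\pi(\zeta)-\pi(\zeta')|,$$
so $\pi$ is one-to-one.

In case (i), this inequality also shows that $\pi^{-1}$ is Lipschitzian on the compact set $\pi(N)\subseteq\mathbb R^n$, and hence $\mathcal H^n(N)<\infty$. In case (ii), finiteness is assumed. By Theorem 2.1, $\pi(N)$ contains a neighborhood $W$ of $\bar a$. In view of (3), the part of $\operatorname{gph}S$ in $U\cap(W\times\mathbb R^m)$ is the graph of a Lipschitzian mapping defined on all of $W$. ∎

In case (i) the kernel condition is thus used twice. It makes $\pi$ one-to-one, and it supplies the finite measure that isolates the minimizers.

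## 3. Generalized gradient multifunctions.

The set $\partial^wf$ need not be computed in applications, because any upper estimate for it provides a chart.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be admissible at $\bar x$, let $M:\mathbb R^n\rightrightarrows\mathbb R^n$ satisfy $\partial^wf(x)\subseteq M(x)$ for $x$ near $\bar x$, and let $G:\mathbb R^n\to\mathbb R^n$ be Lipschitzian near $\bar x$. Put $T=G+M$. For every $\bar y\in G(\bar x)+\partial f(\bar x)$, the multifunctions $T$ and $T^{-1}$ have subgradient charts at $(\bar x,\bar y)$ and $(\bar y,\bar x)$, respectively.*

**Proof.** Near $(\bar x,\bar y-G(\bar x))$, the mappings $(x,v)\mapsto(x,G(x)+v)$ and $(x,v)\mapsto(G(x)+v,x)$ are bi-Lipschitzian. They take $\Lambda_f$ into $\operatorname{gph}T$ and $\operatorname{gph}T^{-1}$, respectively. ∎

Clarke's constructions give such an estimate when the retraction satisfies (2). We include the parameter for use in §4.

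**Lemma 3.1.** *Let $h:\mathbb R^k\times\mathbb R^d\to\mathbb R$ be locally Lipschitzian, and let the closed set $C$ have an L-retraction $R:O\to\mathbb R^k$ at $(\bar x,\bar p)$. Then $f=h+\delta_C$ is admissible there, and for $(x,p)\in C\cap O$,*
$$\partial_x^wf(x,p)\subseteq\{v:(v,u)\in\bar\partial h(x,p)+\bar N_C(x,p)\text{ for some }u\}. \tag{11}$$

**Proof.** Admissibility is clear. Suppose $v$ is not in the right side of (11). Put $h_v(x',p')=h(x',p')-\langle v,x'\rangle$, let $\ell$ be a Lipschitz constant for $h_v$ near $(x,p)$, and set $\psi=h_v+\ell L\,d_C$. By Clarke (1983, Propositions 2.3.3 and 2.4.2),
$$\bar\partial\psi(x,p)\subseteq\bar\partial h(x,p)-(v,0)+\bar N_C(x,p).$$
So the projection of the compact convex set $\bar\partial\psi(x,p)$ on $\mathbb R^k$ does not contain $0$. By separation, there is a vector $w$ with $|w|=1/(1+L)$ for which Clarke's directional derivative $\psi^\circ((x,p);(w,0))$ is negative. Thus there is $c>0$ with
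$$\psi(x'+tw,p')\le\psi(x',p')-ct$$
for all $(x',p')$ near $(x,p)$ and all small $t\ge0$.

For such $t$ and such $(x',p')\in C$, put $x''=R(x'+tw,p')$. By (2), $|x''-x'|\le(1+L)t|w|=t$, and
$$h_v(x'',p')\le h_v(x'+tw,p')+\ell L\,d_C(x'+tw,p')=\psi(x'+tw,p')\le h_v(x',p')-ct.$$
This is a descent at $(x,p,v)$. ∎

**Proof of Theorem 1.3.** By Lemma 3.1, Theorem 3.1 applies with $f=h+\delta_C$ and $M=\bar\partial h+\bar N_C$. Condition (b) is the kernel condition for $T^{-1}$, so Theorem 1.2 gives the result. ∎

The conclusion spreads from limiting subgradients along connected sets. This allows one to reach points such as the saddle point $0$ of $|x_1|-|x_2|$, where the zero vector is not a limiting subgradient.

**Theorem 3.2.** *With $f$, $M$, $G$ and $T$ as in Theorem 3.1, let $V\subseteq M(\bar x)$ be a connected set that meets $\partial f(\bar x)$. The following are equivalent:*

(a) *For every $y\in G(\bar x)+V$, the multifunction $T^{-1}$ has a Lipschitzian localization near $(y,\bar x)$.*

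(b) *For every $y\in G(\bar x)+V$, one has $0\in D_*T(\bar x|y)(w)$ only for $w=0$.*

**Proof.** Lemma 2.1 shows that (a) implies (b). Assume (b), and let $V_0$ be the set of $v\in V$ for which $(\bar x,v)$ is an essential point of $\Lambda_f$. It is closed in $V$. For $v\in V\cap\partial f(\bar x)$, the proof of Theorem 1.2 shows that $\Lambda_f$ has finite $\mathcal H^n$ measure near $(\bar x,v)$. So $V_0\neq\emptyset$ by Lemma 2.5.

Let $v\in V_0$. By Lemma 2.1, the mapping $\pi(x,v')=G(x)+v'$ is one-to-one on a neighborhood $N'$ of $(\bar x,v)$ in $\operatorname{gph}M$. The set $N'\cap\Lambda_f$ is a neighborhood of this point in $\Lambda_f$, so by Lemma 2.3 its image is a neighborhood of $y=G(\bar x)+v$. Together with Lemma 2.1, this gives a Lipschitzian localization of $T^{-1}$ near $(y,\bar x)$.

Since $\pi$ is one-to-one on $N'$, it also follows that all points of $\operatorname{gph}M$ near $(\bar x,v)$ belong to $\Lambda_f$. By Lemma 2.3 they are essential. Hence $V_0$ is open in $V$, and $V_0=V$. ∎

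In each of the next three examples, the inverse multifunction satisfies the kernel condition but has no Lipschitzian localization.

**Example 3.1.** *In Theorem 1.3, $\bar\partial h$ cannot be replaced by $\partial h$.* For $h(x)=x^2/2-|x|$, the graph of $\partial h$ near $(0,1)$ is the half-line $\{(x,1+x):x\le0\}$.

**Example 3.2.** *The restriction on $\bar y$ cannot be omitted.* For $h(x)=\big||x_1|+x_2\big|$ we have $\bar\partial h(0)=[-1,1]^2$. At every other point, $\bar\partial h(x)$ is a vertex, a horizontal edge or a diagonal of this square. So for $\bar y=(1,0)$, the graph of $\bar\partial h$ near $(0,\bar y)$ is $\{0\}\times\{y:y_1\le1\}$.

**Example 3.3.** *The estimate (2) cannot be omitted.* The closed semialgebraic set
$$C=\mathbb R^2\setminus\{x:x_1>0,\ 0<x_2<x_1^2\}$$
has a retraction at $0$. For $x_1>0$, its normal cones at $(x_1,0)$ and $(x_1,x_1^2)$ are generated by $(0,1)$ and $(2x_1,-1)$, respectively. At $0$, both the limiting and the Clarke normal cone equal $\{0\}\times\mathbb R$. Take $T=I+\bar N_C$ and $\bar y=(0,1)$. Near $(\bar y,0)$, the inverse $T^{-1}$ is the mapping $y\mapsto(y_1,0)$, defined only for $y_1\ge0$.

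Our last example shows how far a graph covered by Theorem 1.3 can be from a manifold.

**Example 3.4.** *There is a Lipschitzian $f:\mathbb R^2\to\mathbb R$ with a local minimizer $\bar x$ such that a neighborhood of $(\bar x,0)$ in $\operatorname{gph}\bar\partial f$ is homeomorphic to a subset of the product of an interval and the Cantor set.*

Write $x=(s,t)$ and $\varepsilon_j=2^{-j-4}$ for $j\ge0$. Then $\sum\varepsilon_j=1/8$ and $\prod(1+\varepsilon_j)<6/5$. Choose smooth 1-periodic functions $\omega_j$ with $-\varepsilon_j\le\omega_j'\le1$ and $\omega_j'(0)=1$. Starting from $f_0=-\cos s-\cos t$, define
$$e_j=1-\frac{\partial f_j}{\partial s},\qquad f_{j+1}=f_j+\tau_j\,e_j\,\omega_j\!\Big(\frac{s+\varepsilon_jt}{\tau_j}\Big).$$
Each $f_j$ has bounded derivatives of every order. We may therefore choose $\tau_j\in(0,\varepsilon_j^2]$ so that $\tau_j(\sup|\omega_j|)(|e_j|+|\nabla e_j|)\le\varepsilon_j$ everywhere. Then $|f_{j+1}-f_j|\le\varepsilon_j$, and differentiation gives
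$$|e_{j+1}-(1-\omega_j')e_j|\le\varepsilon_j,\qquad \Big|\frac{\partial f_{j+1}}{\partial t}-\frac{\partial f_j}{\partial t}\Big|\le\varepsilon_j(1+|e_j|). \tag{12}$$
The first inequality implies $1+|e_{j+1}|\le(1+\varepsilon_j)(1+|e_j|)$, so
$$1+|e_i|\le\tfrac65\,(1+|e_j|)\qquad(i\ge j). \tag{13}$$
In particular $|e_i|<3$ for all $i$. Hence $f_j$ converges uniformly to a Lipschitzian function $f$, and $\gamma=\partial f/\partial t$ exists everywhere and is continuous. Since $|f-f_0|\le1/8$, the function $f$ has a local minimizer $\bar x$ in $(-\pi,\pi)^2$.

Let $A$ be the complement of the open set $\bigcup_j\{|e_j|<1/4\}$. On $\{|e_j|<1/4\}$, inequality (13) gives $\partial f_i/\partial s\ge1/2$ for all $i\ge j$. Consequently every $v\in\bar\partial f(x)$ satisfies $v_2=\gamma(x)$, and also $v_1\ge1/2$ if $x\notin A$.

By (12), $|e_{j+1}|\le\varepsilon_j$ on the lines $s+\varepsilon_jt\in\tau_j\mathbb Z$, so $A$ misses these lines. The lines for the indices $j$ and $j+1$ cut the plane into parallelograms of diameter $O(\varepsilon_j)$. Thus $A$ is totally disconnected, and the compact set $\{x\in A:|x-\bar x|\le1\}$ has an embedding $\chi$ into the Cantor set. On the compact neighborhood
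$$N'=\{(x,v)\in\operatorname{gph}\bar\partial f:\ |x-\bar x|\le1,\ |v|\le1/4\},$$
the mapping $\pi(x,v)=(v_1,\chi(x))$ is continuous and one-to-one. This proves the assertion.

By Theorem 3.1 and Lemma 3.1, $\bar\partial f$ has a subgradient chart at $(\bar x,0)$. So the hypothesis of Theorem 1.2 is strictly weaker than that of Theorem 1.1. Also, $\pi(N')$ has empty interior, so Theorem 2.1 fails without its assumption on the measure. Finally, the multifunction $S:\mathbb R^2\rightrightarrows\mathbb R$ with graph $\pi(N')\times\{0\}$ satisfies the kernel condition and has no Lipschitzian localization. The mapping $\Psi=(\pi,0)$ on $N'\cap\Lambda_f$ meets every requirement for a chart except (i) or (ii).

## 4. Applications to solution multifunctions.

We now consider
$$S(z,p):=\{x:z\in G(x,p)+M(x,p)\}, \tag{14}$$
where $G:\mathbb R^k\times\mathbb R^d\to\mathbb R^k$ is locally Lipschitzian. In Levy (2001, §4), the set-valued term is max hypomonotone and independent of $p$. In Benko and Rockafellar (2024, Corollary 2.5), the graph is assumed to be a manifold. We assume instead that $M$ is an upper estimate for $\partial_x^wf$.

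**Theorem 4.1.** *Let $f$ be admissible at $(\bar x,\bar p)$, with $\partial_x^wf(x,p)\subseteq M(x,p)$ for $(x,p)$ near $(\bar x,\bar p)$. For the multifunction (14) and $\bar z\in G(\bar x,\bar p)+\partial_xf(\bar x,\bar p)$, the following are equivalent:*

(a) *$S$ has a Lipschitzian localization near $((\bar z,\bar p),\bar x)$.*

(b) $D_*S(\bar z,\bar p|\bar x)(0,0)=\{0\}$.

(c) *$0\in D_*(G+M)(\bar x,\bar p|\bar z)(w,0)$ only for $w=0$.*

**Proof.** The mapping $\Psi(x,p,v)=((G(x,p)+v,p),x)$ is locally bi-Lipschitzian, so it gives a subgradient chart. Thus (a) and (b) are equivalent by Theorem 1.2. The graphs of $S$ and $G+M$ differ by a permutation of coordinates, so (b) and (c) are the same condition. ∎

We apply this to the problems
$$\text{minimize }\ h(x,p)-\langle z,x\rangle\quad\text{subject to }F(x,p)\in K, \tag{15}$$
where $h$ is locally Lipschitzian, $F:\mathbb R^k\times\mathbb R^d\to\mathbb R^l$ is of class $\mathcal C^1$, and $K$ is closed and convex. Robinson's constraint qualification at a feasible pair $(\bar x,\bar p)$ is
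$$0\in\operatorname{int}\big(F(\bar x,\bar p)+\nabla_xF(\bar x,\bar p)\mathbb R^k-K\big). \tag{16}$$
For nonlinear programs it is the Mangasarian-Fromovitz condition. The usual Lyusternik-Graves iteration turns it into a retraction.

**Lemma 4.1.** *Under (16), the set $C=F^{-1}(K)$ has an L-retraction at $(\bar x,\bar p)$.*

**Proof.** Put $A=\nabla_xF(\bar x,\bar p)$ and $\bar y=F(\bar x,\bar p)$. The multifunction $w\mapsto K-Aw$ has a closed convex graph containing $(0,\bar y)$, and $\bar y$ is interior to its range. By the Robinson-Ursescu theorem (Dontchev and Rockafellar 2014, §5B), it is metrically regular there. So there is $c>0$ such that, for $y$ near $\bar y$, the set $\{w:y+Aw\in K\}$ is nonempty and its element $w(y)$ of least norm satisfies $|w(y)|\le c\,d_K(y)$.

The function $|w(\cdot)|$ is finite and convex near $\bar y$, and hence continuous. Since $K$ is closed and the element of least norm is unique, $w(\cdot)$ is continuous as well.

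Choose a ball about $(\bar x,\bar p)$ on which these facts apply to $y=F(x,p)$ and on which $\|\nabla_xF-A\|\le1/(2c)$. Define
$$x_0=x,\qquad x_{j+1}=x_j+w(F(x_j,p)),\qquad e_j=d_K(F(x_j,p)).$$
As long as the iterates remain in the ball, we have $|x_{j+1}-x_j|\le ce_j$ and
$$e_{j+1}\le|F(x_{j+1},p)-F(x_j,p)-A(x_{j+1}-x_j)|\le e_j/2.$$
For $(x,p)$ in a small enough neighborhood $O$, the iterates therefore stay in the ball and converge uniformly. Their limit $R(x,p)$ is continuous, with $F(R(x,p),p)\in K$ and $|R(x,p)-x|\le2c\,d_K(F(x,p))$. Since $F$ is locally Lipschitzian, this gives (2). ∎

Let $\bar\partial_xh(x,p)$ denote the projection of $\bar\partial h(x,p)$ on $\mathbb R^k$. The stationary points of (15) are given by
$$S(z,p)=\{x:z\in\bar\partial_xh(x,p)+\nabla_xF(x,p)^TN_K(F(x,p))\}. \tag{17}$$

**Corollary 4.1.** *Let $\bar x\in S(\bar z,\bar p)$ satisfy (16). Suppose that $h$ is Clarke regular at $(\bar x,\bar p)$, or that $\bar x$ is a local minimizer of (15) for $(\bar z,\bar p)$. Then the mapping (17) has a Lipschitzian localization near $((\bar z,\bar p),\bar x)$ if and only if $D_*S(\bar z,\bar p|\bar x)(0,0)=\{0\}$.*

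**Proof.** Put $C=F^{-1}(K)$ and $f=h+\delta_C$. Condition (16) persists at nearby points of $C$. At those points $C$ is Clarke regular and $\bar N_C=\nabla F^TN_K(F)$ (Rockafellar and Wets 1998, Theorem 6.14). By Lemmas 4.1 and 3.1, the multifunction appearing in (17) contains $\partial_x^wf$ near $(\bar x,\bar p)$.

It remains to check that $\bar z\in\partial_xf(\bar x,\bar p)$. This is clear at a local minimizer. If $h$ is Clarke regular, then $\bar z$ is the sum of a regular subgradient of $h(\cdot,\bar p)$ and a regular normal to the feasible set. It is therefore a regular subgradient of $f(\cdot,\bar p)$, and hence a limiting one. Now apply Theorem 4.1 with $G=0$. ∎

Strict derivative criteria for stationary points of nonlinear programs with smoother data were developed by Klatte and Kummer (2005). Corollary 4.1 needs neither Lipschitzian constraint gradients nor unique multipliers.

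## 5. Karush-Kuhn-Tucker pairs.

Finally, consider the composite problems
$$\text{minimize }\ g_0(x,p)-\langle z,x\rangle+g(F(x,p)+u)\quad\text{over }x\in\mathbb R^k,$$
where $g_0$ and $F$ are of class $\mathcal C^1$. We assume that $g:\mathbb R^l\to\mathbb R\cup\{\infty\}$ is admissible at $\bar w=F(\bar x,\bar p)+\bar u$, but not that it is convex or prox-regular.

Let $M$ be any multifunction containing $\partial^wg$ near $\bar w$. For a locally Lipschitzian $g$, one can take $M=\bar\partial g$. With $\mathcal L(x,y,p)=g_0(x,p)+\langle y,F(x,p)\rangle$, the corresponding KKT mapping is
$$S(z,u,p):=\{(x,y):\ z=\nabla_x\mathcal L(x,y,p),\ \ y\in M(F(x,p)+u)\}. \tag{18}$$

**Corollary 5.1.** *Under these assumptions, let $(\bar x,\bar y)\in S(\bar z,\bar u,\bar p)$ with $\bar y\in\partial g(\bar w)$. The mapping (18) has a Lipschitzian localization near this point of its graph if and only if it satisfies the kernel condition there. When $g_0$ and $F$ are of class $\mathcal C^2$, this holds if and only if $(x',y')=(0,0)$ is the only solution of*
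$$\nabla^2_{xx}\mathcal L(\bar x,\bar y,\bar p)\,x'+\nabla_xF(\bar x,\bar p)^Ty'=0,\qquad y'\in D_*M(\bar w|\bar y)\big(\nabla_xF(\bar x,\bar p)\,x'\big). \tag{19}$$

**Proof.** Regard $f(w,x,p)=g(w)$ as a function of the variable $w$ and the parameter $(x,p)$. It is admissible, and its total number of arguments, $l+k+d$, is the dimension of the domain space of $S$. A descent for $g$ is also one for $f$, so $y\in\partial^wg(w)$ whenever $(w,x,p,y)\in\Lambda_f$. The mapping
$$\Psi(w,x,p,y)=\Big(\big(\nabla_x\mathcal L(x,y,p),\ w-F(x,p),\ p\big),\ (x,y)\Big)$$
is continuous and takes $\{(w,x,p,y):y\in M(w)\}$ one-to-one onto $\operatorname{gph}S$. Its inverse is locally Lipschitzian, because $w=F(x,p)+u$. So $\Psi$ restricts to a subgradient chart, and Theorem 1.2 gives the first assertion.

For $\mathcal C^2$ data, $\Psi$ is of class $\mathcal C^1$. Since its inverse is locally Lipschitzian, the graph of the strict derivative of $S$ is the image of
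$$\{(w',x',p',y'):y'\in D_*M(\bar w|\bar y)(w')\}$$
under the Jacobian of $\Psi$. Setting the components corresponding to $(z,u,p)$ equal to zero gives (19). ∎

The choice $M=\partial^wg$ can be much smaller than Clarke's. For example, let $g=\delta_D$ for the complementarity set $D=\{w\in\mathbb R^2_+:w_1w_2=0\}$, where $\bar N_D(0)=\mathbb R^2$. If $y_1y_2<0$, sliding along $D$ gives a descent at $(0,y)$. If $y\le0$, then $y$ is a proximal normal, so there is no descent. If $y\ge0$, there is none either: any small continuous displacement along $D$ sends some point to $0$, where $\langle y,\cdot\rangle$ is least. Thus
$$\partial^wg(0)=\{y:y_1y_2\ge0\},$$
and (18) describes the C-stationary points of Scheel and Scholtes (2000), together with their multipliers.

## References

Amann, H. 1982. A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.* **85** 591–595.

Ben-El-Mechaiekh, H., W. Kryszewski. 1997. Equilibria of set-valued maps on nonconvex domains. *Trans. Amer. Math. Soc.* **349** 4159–4179.

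Benko, M., R. T. Rockafellar. 2024. Primal-dual stability in local optimality. *J. Optim. Theory Appl.* **203**. Cited with the numbering of arXiv:2401.00601.

Campa, I., M. Degiovanni. 2000. Subdifferential calculus and nonsmooth critical point theory. *SIAM J. Optim.* **10** 1020–1048.

Clarke, F. H. 1983. *Optimization and Nonsmooth Analysis*. Wiley.

Corvellec, J.-N., M. Degiovanni, M. Marzocchi. 1993. Deformation properties for continuous functionals and critical point theory. *Topol. Methods Nonlinear Anal.* **1** 151–171.

Degiovanni, M., M. Marzocchi. 1994. A critical point theory for nonsmooth functionals. *Ann. Mat. Pura Appl.* **167** 73–100.

Deimling, K. 1985. *Nonlinear Functional Analysis*. Springer.

Dontchev, A. L., R. T. Rockafellar. 2014. *Implicit Functions and Solution Mappings*, 2nd ed. Springer.

Drusvyatskiy, D., A. D. Ioffe, A. S. Lewis. 2012. The dimension of semialgebraic subdifferential graphs. *Nonlinear Anal.* **75** 1231–1245.

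Federer, H. 1969. *Geometric Measure Theory*. Springer.

Fu, J. H. G. 1989. Monge-Ampère functions, I. *Indiana Univ. Math. J.* **38** 745–771.

Gfrerer, H., J. V. Outrata. 2022. On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. *J. Math. Anal. Appl.* **508**. arXiv:2106.00519.

Gfrerer, H., J. V. Outrata. 2026. Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684.

Górniewicz, L. 2006. *Topological Fixed Point Theory of Multivalued Mappings*, 2nd ed. Springer.

Klatte, D., B. Kummer. 2005. Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities. *SIAM J. Optim.* **16** 96–119.

Kummer, B. 1991. Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *J. Optim. Theory Appl.* **70** 561–582.

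Levy, A. B. 2001. Lipschitzian multifunctions and a Lipschitzian inverse mapping theorem. *Math. Oper. Res.* **26** 105–118.

Rabinowitz, P. H. 1975. A note on topological degree for potential operators. *J. Math. Anal. Appl.* **51** 483–492.

Rockafellar, R. T., R. J.-B. Wets. 1998. *Variational Analysis*. Springer.

Scheel, H., S. Scholtes. 2000. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Math. Oper. Res.* **25** 1–22.
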